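# Recovery of a Convex Lagrangian from Its Value Functions at a Single Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a controllable linear system with unconstrained controls and a coercive running cost that is locally strongly convex, has a locally Lipschitz gradient, and is $C^3$ near the optimal steady state. Suppose no Hamiltonian trajectory escapes to infinity in finite time. We study the autonomous Lagrangians that give the same value functions at one time $\tau$. They must be convex and superlinear in the velocity and have continuous Hamiltonians, but need not be smooth or convex in the state. We prove that each is determined by a single $n\times n$ matrix, a logarithm of a matrix fixed by the data. In particular, the Lagrangian is unique when its closed-loop matrix at the steady state has distinct real eigenvalues.

## 1 Introduction

An initial cost $f$ on $\mathbb R^n$ and a Lagrangian $L$ on $\mathbb R^n\times\mathbb R^n$ produce the value function

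$$V(\tau,\xi)=\inf\Big\{f(x(0))+\int_0^\tau L(x(t),\dot x(t))\,dt\ \Big|\ x(\tau)=\xi\Big\},\tag{1}$$

where arcs are absolutely continuous. Goebel and Rockafellar [5] proved that, in the fully convex setting, $V(\tau,\cdot)$ at one time determines $f$, provided no Hamiltonian trajectory escapes to infinity in finite time. Their model was the cancelation rule for inf-convolution, the operation to which (1) reduces when $L$ does not depend on $x$.

Inf-convolution is symmetric in its two arguments, which suggests a second question: can one recover the running cost instead? Since $L$ has $2n$ variables and $V(\tau,\cdot)$ has $n$, we allow an $n$-parameter family of initial costs, the linear ones. Their value functions form the dualizing kernel of Rockafellar and Wolenski [18],

$$K(\tau,\xi,\eta)=\inf\Big\{\langle x(0),\eta\rangle+\int_0^\tau L(x(t),\dot x(t))\,dt\ \Big|\ x(\tau)=\xi\Big\}.\tag{2}$$

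If $\tilde K$ is the kernel of another Lagrangian $\tilde L$, we ask whether

$$\tilde K(\tau,\cdot,\cdot)=K(\tau,\cdot,\cdot)\ \text{ for one }\tau>0\quad\Longrightarrow\quad\tilde L=L.\tag{3}$$

For $L(x,v)=g(v)$ one has $K(\tau,\xi,\eta)=\langle\xi,\eta\rangle-\tau g^*(\eta)$, and $g$ can be read off. In general, the data say where optimal arcs start and end and what they cost, but not where they pass. One is given the time-$\tau$ map of a flow and asked for the flow. Even among fully convex Lagrangians, this problem can have an infinite-dimensional family of solutions (Examples 5.4 and 5.5).

We show that for regular convex control problems the whole ambiguity lies in one matrix logarithm. Let

$$L(x,v)=\inf_u\{l(x,u)\mid v=Ax+Bu\}.\tag{4}$$

We suppose that $(A,B)$ is controllable, that $l$ is finite, coercive and locally strongly convex with locally Lipschitz gradient, that $l$ is $C^3$ near the optimal steady state $(\bar x,\bar u)$, and that Hamiltonian trajectories persist for all time. The competitor $\tilde L$ needs only convexity in $v$, a continuous Hamiltonian and a standard growth condition. It may be nonsmooth, nonconvex in $x$, and infinite in places.

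Our main result, Theorem 5.1, says that if $\tilde L$ has the same kernel as $L$ at time $\tau$, then its optimal arcs tending to $\bar x$ satisfy

$$x(t)-\bar x=e^{t\tilde F}(x(0)-\bar x)+o(|x(0)-\bar x|)\tag{5}$$

for a real matrix $\tilde F$, and *this matrix determines $\tilde L$ everywhere*. Moreover $e^{\tau\tilde F}=e^{\tau F}$, where $F$ is the closed-loop matrix of the linear-quadratic approximation to (4) at $(\bar x,\bar u)$.

Under these hypotheses, (3) therefore holds for every $\tau$ if $F$ has distinct real eigenvalues, or if both Lagrangians are even in $v$. It also holds if the eigenvalues of $F$ and $\tilde F$ satisfy $|\operatorname{Im}\lambda|<\pi/\tau$, and this bound is sharp. For instance, let $W$ be smooth and strongly convex with bounded Hessian, and let the Hessian at the minimizer have simple eigenvalues. Then $\frac12|v|^2+W(x)$ is determined among all competitors by its kernel at any one time. As in [5], persistence cannot be dropped.

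Inverse optimal control goes back to Kalman [11]. Identifiability results for linear-quadratic problems, with optimal trajectories as data, are in Jean and Maslovskaya [10] and Yu and Ni [20]. Eptaminitakis and Stefanov [3] study the recovery of Hamiltonians from boundary data, and Yakovenko [19] discusses the embedding of a Bellman operator in a semigroup. The bound $\pi/\tau$ is familiar from linear sampled systems. Zeng et al. [21] extend it to nonlinear vector fields, assuming a suitable invariant space for the Koopman operator and comparing generators on that space. We know of no earlier result that recovers a general state-dependent Lagrangian from one horizon.

Section 2 attaches a continuous flow to every competitor. Section 3 constructs a generalized conjugacy at infinite horizon, which all these flows preserve. It is built from Busemann functions, a standard tool of weak KAM theory [2]. Section 4 proves that such flows are differentiable at the steady state and are determined by their linearizations and their time-$\tau$ maps. Two ideas there are adapted from negative curvature: that a cross-ratio at infinity encodes the symplectic form (Otal [13], Hamenstädt [7]), and that such a structure forces topological conjugacies to be smooth (Feldman and Ornstein [4], see also [6]). Here the phase space is not compact, and hyperbolicity is available at one point only. We pass from that point to the whole space by means of compact transformation groups. Section 5 contains the recovery theorem and the examples.

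The competitor may encode control constraints, but $L$ itself may not. Whether the theorem extends to constrained reference problems is left open.

## 2 Fundamental kernel and optimal lines

A function is coercive if it is bounded below and grows faster than linearly at infinity. The action of an arc is $\int L(x,\dot x)\,dt$.

**Definition 2.1** (admissible Lagrangians). *A Lagrangian is admissible if $L(x,v)=\sup_y\{\langle y,v\rangle-H(x,y)\}$ for a finite continuous function $H$, convex in $y$, and*

$$L(x,v)\ge\theta(\max\{0,|v|-\alpha|x|\})-\beta|x|\tag{6}$$

*for some $\alpha,\beta\ge0$ and some coercive nondecreasing function $\theta$.*

The fully convex Lagrangians of [5] are those that are proper, lsc and jointly convex, obey (6), and have $\operatorname{dist}(0,\operatorname{dom}L(x,\cdot))$ growing at most linearly. They are all admissible.

**Lemma 2.2** (compactness of arcs). *Let $L$ be admissible and $N>0$. Consider the arcs on intervals of length at most $N$ that have an endpoint of norm at most $N$ and action at most $N$. They are uniformly bounded, and their derivatives are uniformly integrable.*

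**Proof.** Put $w=\max\{0,|\dot x|-\alpha|x|\}$. Gronwall's inequality gives $\max|x|\le C(1+\int w)$, so (6) gives $\int\theta(w)\le C'(1+\int w)$. By coercivity, $\int w$ and $\int\theta(w)$ are bounded. Both claims follow. □

The action is lsc under uniform convergence of such arcs [9]. Hence the fundamental kernel

$$E_t(\xi',\xi)=\inf\Big\{\int_0^tL(x,\dot x)\,ds\ \Big|\ x(0)=\xi',\ x(t)=\xi\Big\}\tag{7}$$

is lsc, is never $-\infty$, and is attained when finite. Concatenation of arcs gives

$$E_{s+t}(\xi',\xi)=\inf_\zeta\{E_s(\xi',\zeta)+E_t(\zeta,\xi)\}.\tag{8}$$

We use the following result of Rockafellar and Wolenski [17], [18]. Its last part is the partial conjugate form of [5, Theorem 3.1].

**Theorem 2.3** (subgradients of the fundamental kernel). *For a fully convex Lagrangian, $E_t$ is proper, lsc and convex. The $x$-component of every Hamiltonian trajectory is optimal between its endpoints. One has $(-y_0,y_1)\in\partial E_t(x_0,x_1)$ if and only if a Hamiltonian trajectory on $[0,t]$ goes from $(x_0,y_0)$ to $(x_1,y_1)$.*

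Except in the final examples, $L$ is from now on given by (4) and subject to the following conditions.

**Assumption 2.4** (regular convex problems).

- (R1) *The pair $(A,B)$ is controllable.*
- (R2) *The function $l$ is finite and coercive. On every ball it is strongly convex and has a Lipschitz gradient.*
- (R3) *The function $l$ is $C^3$ near the point $(\bar x,\bar u)$ that minimizes it subject to $Ax+Bu=0$.*
- (R4) *No Hamiltonian trajectory escapes to infinity in finite time, forward or backward.*

Such an $L$ is fully convex and coercive. Its Hamiltonian system is

$$\dot x=Ax+Bu,\qquad\dot y=-A^*y+\nabla_xl(x,u),\qquad\text{where }\nabla_ul(x,u)=B^*y.\tag{9}$$

The last equation defines $u$ as a locally Lipschitz function of $z=(x,y)$. So (9) generates a flow $\varphi^t$ on $\mathbb R^{2n}$. If $l$ is globally strongly convex with a globally Lipschitz gradient, (9) is globally Lipschitz and (R4) is automatic.

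With $\bar y$ the Lagrange multiplier in (R3), the point $(\bar x,\bar y)$ is an equilibrium, and the flow is $C^2$ near it. We replace every Lagrangian $\tilde L$ under discussion, including $L$, by

$$\tau[\tilde L(\bar x+x,v/\tau)-l(\bar x,\bar u)]-\langle\bar y,v\rangle,$$

and translate the control. This preserves admissibility, Assumption 2.4 and equality of kernels. Thus we may suppose

$$\tau=1,\qquad\bar x=\bar y=0,\qquad\bar u=0,\qquad l\ge l(0,0)=0.$$

Write $E=E_1$ and $\Phi=\varphi^1$. Let $M$ be the Jacobian of (9) at $0$, and put

$$\Lambda=e^M,\qquad q(z)=\langle x,y\rangle,\qquad\omega(z,z')=\langle y,x'\rangle-\langle y',x\rangle.$$

Part (a) below is a strict form of a monotonicity property due to Rockafellar [15].

**Lemma 2.5** (strict monotonicity).

- (a) *If $z\ne z'$, then $q(\varphi^tz-\varphi^tz')$ is strictly increasing in $t$. In particular, $0$ is the only fixed point of $\Phi$.*
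- (b) *$E_t$ is finite, coercive, strictly convex and $C^1$, and*
$$\nabla E_t(x_0,x_1)=(-y_0,y_1)\iff\varphi^t(x_0,y_0)=(x_1,y_1).\tag{10}$$
*Near the origin, $0\le E(\xi',\xi)\le C(|\xi'|^2+|\xi|^2)$.*
- (c) *$M$ is hyperbolic. Its stable and unstable subspaces are $\{y=-P_+x\}$ and $\{y=P_-x\}$, with $P_\pm$ symmetric and positive definite.*

**Proof.** (a) Let $\Delta$ denote differences between the two trajectories. By (9), the derivative of $q(\Delta z)$ is $\langle\Delta\nabla l,(\Delta x,\Delta u)\rangle\ge0$. If it vanishes on an interval, then $\Delta x=0$ and $\Delta u=0$ there. Hence $\Delta\dot y=-A^*\Delta y$ and $B^*\Delta y=0$, and controllability gives $\Delta y=0$.

(b) Controllability provides a bounded control joining any two endpoints and depending linearly on them. This gives finiteness and the quadratic bound. Coercivity follows from that of $L$, since $|x(0)|+|x(t)|\le C\int(|x|+|\dot x|)$. By Theorem 2.3 and (a), the monotonicity inequality is strict for any two distinct points of $\operatorname{gph}\partial E_t$. So $\partial E_t$ is single-valued and strictly monotone.

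(c) The linearized system is (9) for the quadratic approximation of $l$, so (a) applies to it. It therefore has no nonzero periodic or constant solution. Also, $q$ is negative definite on the stable subspace and positive definite on the unstable one. Neither subspace contains a nonzero vector $(0,y)$, so both are graphs of dimension $n$. Since $e^{tM}$ preserves $\omega$, that form vanishes on each of them, which makes $P_\pm$ symmetric. □

On the stable subspace the linearized system reads $\dot x=Fx$. This defines the closed-loop matrix $F$.

Call $\tilde L$ a *companion* of $L$ if it is admissible and $\tilde K(\tau,\cdot,\cdot)=K(\tau,\cdot,\cdot)$. Objects belonging to a companion carry a tilde. A *line* of $\tilde L$ is an arc defined on $\mathbb R$ whose restriction to each compact interval has finite action and is optimal between its endpoints.

**Theorem 2.6** (the flow of a companion). *Let $\tilde L$ be a companion of $L$. Then $\tilde E_k=E_k$ for all integers $k\ge1$. For each $z$ there is exactly one line $x_z$ of $\tilde L$ such that $x_z(k)$ is the $x$-component of $\Phi^kz$ for all $k\in\mathbb Z$, and every line arises in this way. The formula*

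$$\tilde\varphi^sz=\big(x_z(s),\,-\nabla_1E(x_z(s),x_z(s+1))\big)\tag{11}$$

*defines a continuous flow with $x_{\tilde\varphi^sz}=x_z(\cdot+s)$ and $\tilde\varphi^1=\Phi$.*

**Proof.** By (2), the functions $\tilde E_1(\cdot,\xi)$ and $E(\cdot,\xi)$ have the same conjugate, so $\tilde E_1\ge E$. Given $\xi'$, put $\eta=-\nabla_1E(\xi',\xi)$. The lsc coercive function $\langle\cdot,\eta\rangle+\tilde E_1(\cdot,\xi)$ attains its minimum $K(1,\xi,\eta)$. Any minimizer also minimizes the strictly convex function $\langle\cdot,\eta\rangle+E(\cdot,\xi)$, and so equals $\xi'$. Hence $\tilde E_1=E$, and (8) gives $\tilde E_k=E_k$.

Join the consecutive $x$-components of an orbit of $\Phi$ by $\tilde L$-optimal arcs. Since Hamiltonian trajectories are $L$-optimal and $\tilde E_k=E_k$, the result is a line.

Conversely, let $x(\cdot)$ be a line and $s\in\mathbb R$. Each $x(s+k)$ minimizes $E(x(s+k-1),\cdot)+E(\cdot,x(s+k+1))$. By (10), these points are the $x$-components of an orbit of $\Phi$. Any two consecutive ones determine that orbit.

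Suppose two lines agree at the integers. Replace the first by the second on one interval $[j,j+1]$. This gives another line. For $s\in(j,j+1)$, its values at $s+k$ agree with those of the first line for all $k\ne0$, and hence also for $k=0$. This proves uniqueness. The shift property and the flow property now follow from (10).

If $z_j\to z$, the actions of $x_{z_j}$ on each interval $[k,k+1]$ converge, because $E$ is continuous. Lemma 2.2, lower semicontinuity and uniqueness give $x_{z_j}\to x_z$ locally uniformly. So (11) is continuous in $(s,z)$. □

For $\tilde L=L$ this flow is $\varphi$. In general $\tilde\varphi^s$ commutes with $\Phi$, so it fixes $0$. Therefore $x_0\equiv0$ and $\tilde L(0,0)=E(0,0)=0$. We write

$$a_s(z)=\int_0^s\tilde L(x_z,\dot x_z)\,dt,$$

and note that $a_s(0)=0$.

## 3 Generalized conjugacy at infinite horizon

Fix a companion $\tilde L$. For $z=(x,y)$, define the Busemann functions

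$$\begin{aligned}b_z^-(\xi)&=\inf_{t>0}\{\tilde E_t(x_z(-t),\xi)-\tilde E_t(x_z(-t),x)\},\\ b_z^+(\xi)&=\inf_{t>0}\{\tilde E_t(\xi,x_z(t))-\tilde E_t(x,x_z(t))\}.\end{aligned}\tag{12}$$

By (8), the expressions in braces are nonincreasing in $t$. The infima are thus limits along the integers, and so *they do not depend on the companion*. By (10), the expressions at integer times are convex in $\xi$ and are minorized by $\langle y,\xi-x\rangle$ and $-\langle y,\xi-x\rangle$, respectively. Hence $b_z^\pm$ are finite and convex, they vanish at $x$, and $y\in\partial b_z^-(x)$, $-y\in\partial b_z^+(x)$.

For $s>0$, let

$$T^sf(\xi)=\inf_{\xi'}\{f(\xi')+\tilde E_s(\xi',\xi)\},\qquad\hat T^sg(\xi)=\inf_{\xi'}\{\tilde E_s(\xi,\xi')+g(\xi')\}.$$

Interchanging infima and using (8), we get

$$T^sb_z^-=b^-_{\tilde\varphi^sz}+a_s(z),\qquad\hat T^sb^+_{\tilde\varphi^sz}=b_z^++a_s(z).\tag{13}$$

Replacing $v$ by $-v$ in all Lagrangians preserves our hypotheses and exchanges past and future. We therefore prove paired statements for the past only.

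**Lemma 3.1** (one step of the evolution). *Let $h$ be finite and convex, and let $f=T^1h$. Then $f$ is finite, coercive, strictly convex and $C^1$, and $\operatorname{gph}\nabla f=\Phi(\operatorname{gph}\partial h)$. If $y'\in\partial h(x')$ and $(x,y)=\Phi(x',y')$, then $f(x)=h(x')+E(x',x)$ and, for all $\xi$,*

$$\inf_{\xi'}\{\langle y',\xi'-x'\rangle+E(\xi',\xi)\}\ \le\ f(\xi)-f(x)+E(x',x)\ \le\ E(x',\xi).\tag{14}$$

**Proof.** As $E$ is coercive and convex, $f$ is finite and convex and its defining infimum is attained. Thus $y\in\partial f(x)$ exactly when some $x'$ satisfies $-\nabla_1E(x',x)\in\partial h(x')$ and $\nabla_2E(x',x)=y$. Such an $x'$ attains the infimum. Together with (10), this gives the two identities.

By Lemma 2.5(a), distinct points $z,z'$ of $\operatorname{gph}\partial f$ satisfy $q(z-z')>0$. So $f$ is strictly convex and $C^1$. The lower bound in (14) comes from the subgradient inequality for $h$, and the upper bound from the choice $\xi'=x'$. The lower bound gives coercivity. □

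Let $\mathcal B^\pm$ be the closure of $\{b_z^\pm+\text{const}\}$ among finite functions, under locally uniform convergence. The *past leaf* of $f\in\mathcal B^-$ is $\operatorname{gph}\partial f$. The *future leaf* of $g\in\mathcal B^+$ is $\operatorname{gph}(-\partial g)$. Every point lies on a leaf of each kind. We do not claim that it lies on only one.

**Lemma 3.2** (leaves).

- (a) *Each $\tilde\varphi^s$ permutes the past leaves and permutes the future leaves. It takes the leaf of $b_z^\pm$ to that of $b^\pm_{\tilde\varphi^sz}$.*
- (b) *The functions in $\mathcal B^\pm$ are coercive, strictly convex and $C^1$.*
- (c) *Those that vanish at $0$ and whose leaves meet a given compact set form a compact family.*

**Proof.** Put $f_t=b^-_{\tilde\varphi^tz}+a_t(z)$, so that $T^sf_t=f_{t+s}$. Let $w$ lie on the leaf of $f_0$. The function $t\mapsto f_t(x_w(t))-a_t(w)$ is nonincreasing. By Lemma 3.1 it takes one value at all integers, so it is constant. Hence $x_w(s)$ minimizes $f_s+E(\cdot,x_w(s+1))$. By (11), $\tilde\varphi^sw$ lies on the leaf of $f_s$. Using $-s$ as well, we obtain the second statement in (a).

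By (13) and (14), the functions $b_z^-+\text{const}$ that vanish at $0$ and whose leaves meet a compact set are locally uniformly bounded. Being convex, they form a relatively compact family.

Convergence of finite convex functions implies set convergence of their subdifferential graphs [16, Theorem 12.35], and homeomorphisms of $\mathbb R^{2n}$ preserve set convergence. So if Busemann functions plus constants converge to $f$, the images of their leaves under $\tilde\varphi^s$ converge to the image of the leaf of $f$. These images all meet one compact set. By relative compactness, their limit is a leaf. This proves (a).

Taking $s=-1$ and applying Lemma 3.1, we see that every $f\in\mathcal B^-$ has the form $T^1h$. This gives (b) and the bounds needed for (c). The family in (c) is closed by set convergence of the leaves. □

For $f\in\mathcal B^-$ and $g\in\mathcal B^+$, the sum $f+g$ has a unique minimizer. So the two leaves meet in exactly one point, denoted $[f,g]$. By convexity and Lemma 3.2(b), both $[f,g]$ and $\min(f+g)$ are continuous in $(f,g)$.

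Put $\bar f=b_0^-$ and $\bar g=b_0^+$. These are nonnegative and vanish at $0$. We fix additive constants by setting

$$\mathcal F=\{f\in\mathcal B^-\mid\min(f+\bar g)=0\},\qquad\mathcal G=\{g\in\mathcal B^+\mid\min(\bar f+g)=0\}.$$

Past leaves correspond bijectively to $\mathcal F$, and future leaves to $\mathcal G$. The elements whose leaves meet a compact set again form a compact family. On $\mathcal F\times\mathcal G$, define the coupling

$$c(f,g)=\min(f+g).$$

The next lemma is an infinite-horizon counterpart of the recovery formula in [5].

**Lemma 3.3** (conjugacy formulas). *For $f\in\mathcal F$ and $g\in\mathcal G$,*

$$f(x)=\max_{g'\in\mathcal G}\{c(f,g')-g'(x)\},\qquad g(x)=\max_{f'\in\mathcal F}\{c(f',g)-f'(x)\}.\tag{15}$$

**Proof.** Always $c(f,g')\le f(x)+g'(x)$. Equality holds when the leaf of $g'$ passes through $(x,\nabla f(x))$. The second formula is proved in the same way. □

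Call a homeomorphism $S$ of $\mathbb R^{2n}$ a *symmetry* if it commutes with $\Phi$, permutes the leaves of each kind, and induces bijections of $\mathcal F$ and $\mathcal G$ (also written $S$) satisfying

$$S\bar f=\bar f,\qquad S\bar g=\bar g,\qquad c(Sf,Sg)=c(f,g).$$

Symmetries form a group that depends only on $E$. They fix $0$ and satisfy $S[f,g]=[Sf,Sg]$.

**Theorem 3.4** (invariance of the coupling). *For every companion, each $\tilde\varphi^s$ is a symmetry.*

**Proof.** Only the invariance of $c$ remains, and we may take $s>0$. Put $m(z,z')=\min(b_z^-+b_{z'}^+)$. Minimize $b_z^-(\xi')+\tilde E_s(\xi',\xi)+b^+_{\tilde\varphi^sz'}(\xi)$ over $\xi'$ and $\xi$ in either order. By (13),

$$m(\tilde\varphi^sz,\tilde\varphi^sz')+a_s(z)=m(z,z')+a_s(z').\tag{16}$$

The coupling of the normalized versions of $b_z^-$ and $b_{z'}^+$ is $m(z,z')-m(z,0)-m(0,z')$, which is invariant by (16). These functions are dense in $\mathcal F$ and $\mathcal G$. The induced bijections are continuous, by the set convergence argument in Lemma 3.2. So $c$ is invariant. □

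## 4 Rigidity of symmetries

In this section, constants depend only on $L$. Put $P=P_-+P_+$ and

$$Q(z,z')=\langle y-P_-x,\ P^{-1}(y'+P_+x')\rangle.$$

**Lemma 4.1** (the coupling near the equilibrium). *There are $\gamma\in(0,1)$ and $r_0,C>0$ with the following property. If the leaves of $f\in\mathcal F$ and $g\in\mathcal G$ contain $z$ and $z'$ respectively, and $|z|,|z'|\le r\le r_0$, then*

$$|c(f,g)-Q(z,z')|\le Cr^{2+\gamma}.$$

**Proof.** We first show that any two points $z,z''$ of a past leaf, of norm at most a small $r$, satisfy

$$|(y''-y)-P_-(x''-x)|\le Cr^{1+\gamma}.\tag{17}$$

Choose $\kappa\ge2$ with $\|\Lambda^{-1}\|\le\kappa$ and, for $w$ near $0$,

$$|\Phi^{-1}w|\le\kappa|w|,\qquad|\Phi^{-1}w-\Lambda^{-1}w|\le\kappa|w|^2.$$

Let $k$ be the largest integer with $\kappa^{3k}r\le1$. For $|w|\le r$, the first $k$ backward iterates have norm at most $r^{2/3}$, and induction gives $|\Phi^{-k}w-\Lambda^{-k}w|\le\kappa^{2k}r^2$.

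The points $\Phi^{-k}z$ and $\Phi^{-k}z''$ lie on a common past leaf, so $q$ is nonnegative on their difference. With $d=z''-z$, it follows that

$$q(\Lambda^{-k}d)\ge-C\kappa^{3k}r^3\ge-Cr^2.$$

Split $d=d_s+d_u$ into stable and unstable parts. We have $|\Lambda^{-k}d_u|\le Cr$, and $q$ is negative definite on the stable subspace. Therefore $|\Lambda^{-k}d_s|\le Cr$, and so $|d_s|\le C\sigma^kr$ for a fixed $\sigma<1$. By the choice of $k$, this is at most $Cr^{1+\gamma}$ for a fixed $\gamma\in(0,1)$. This proves (17).

Next we locate the leaf of $f$ over points near $0$. For small $s\ge r$, the upper bound in (14), the quadratic bound on $E$ and the subgradient inequality give $|f(\xi)-f(x)|\le Cs^2$ for $|\xi|\le2s$. By convexity, $|\nabla f(\xi)|\le Cs$ for $|\xi|\le s$.

Apply (17) to $z$ and $(\xi,\nabla f(\xi))$, and argue likewise for $g$. With $p=y-P_-x$ and $p'=y'+P_+x'$, we get, for small $\xi$,

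$$\begin{aligned}\nabla f(\xi)&=p+P_-\xi+O((r+|\xi|)^{1+\gamma}),\\ \nabla g(\xi)&=-p'+P_+\xi+O((r+|\xi|)^{1+\gamma}).\end{aligned}\tag{18}$$

For a large fixed $C'$ and small $r$, the gradient of $f+g$ points outward on the sphere $|\xi|=C'r$. The minimizer is thus inside that sphere. Integrating (18) yields

$$\min(f+g)=f(0)+g(0)-\tfrac12\langle p-p',P^{-1}(p-p')\rangle+O(r^{2+\gamma}).$$

The same formula holds for $(f,\bar g)$ with $p'=0$, and for $(\bar f,g)$ with $p=0$. In both cases the left side is $0$. Subtracting these two formulas from the first gives $c(f,g)=\langle p,P^{-1}p'\rangle+O(r^{2+\gamma})$. □

The matrix $P_-P^{-1}P_+=(P_-^{-1}+P_+^{-1})^{-1}$ is symmetric, so expansion gives $Q(z,z')-Q(z',z)=\omega(z,z')$. Since leaves pass through every point, Lemma 4.1 shows that every symmetry $S$ satisfies

$$|\omega(Sz,Sz')-\omega(z,z')|\le Cr^{2+\gamma}\quad\text{if }|z|,|z'|,|Sz|,|Sz'|\le r\le r_0.\tag{19}$$

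The constant does not depend on $S$. To use this, define the continuous function

$$\lambda_S(r)=r^{-1}\max_{|z|\le r}\max\{|Sz|,|S^{-1}z|\}.$$

**Lemma 4.2** (uniform linearization). *There are $\rho,C_1>0$ such that, if a symmetry $S$ has $\lambda_S(r)\le2$ for some $r\in(0,\rho]$, then $S$ is differentiable at $0$ and*

$$|Sz-DS(0)z|\le C_1|z|^{1+\gamma}\quad\text{for }|z|\le\rho.$$

**Proof.** Suppose $4r\le r_0$ and $\lambda_S(r)\le4$. Apply (19) at radius $4r$ to $|z|\le r$ and $z'=S^{-1}(re_i)$, where the $e_i$ are the coordinate vectors. This gives

$$|\omega(Sz,e_i)-r^{-1}\omega(z,S^{-1}(re_i))|\le Cr^{1+\gamma}.$$

The second term is linear in $z$, and $\omega$ is nondegenerate. So there is a matrix $D_r$ with

$$|Sz-D_rz|\le C_0r^{1+\gamma}\quad\text{for }|z|\le r.\tag{20}$$

The same holds for $S^{-1}$. Consequently $|\lambda_S(r')-\lambda_S(r)|\le3C_0r^\gamma$ for $r/2\le r'\le r$.

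Choose $\rho\le r_0/4$ with $3C_0\rho^\gamma\le1-2^{-\gamma}$. Summing over dyadic scales, we see that $\lambda_S$ varies by at most $1$ on any subinterval of $(0,\rho]$ on which it is at most $4$. It is at most $2$ somewhere, so by continuity it is at most $3$ on all of $(0,\rho]$.

Thus (20) holds for every $r\le\rho$. It implies $\|D_r-D_{r'}\|\le4C_0r^\gamma$ for $r/2\le r'\le r$. Hence $D_r$ has a limit $D$ as $r\to0$, with $\|D_r-D\|\le Cr^\gamma$. Take $r=|z|$ in (20). □

Let $S^t$ be a continuous flow of symmetries. Lemma 4.2 applies for small $|t|$, so by the flow property every $S^t$ is differentiable at $0$. The uniform estimate makes the homomorphism $t\mapsto DS^t(0)$ continuous. It thus has the form $e^{tM'}$, and we call $M'$ the *linearization* of the flow. By (19), $e^{tM'}$ preserves $\omega$.

We need two classical facts.

- *Newman's theorem* ([12], in the form stated in [14]). For each $d$ there is $\varepsilon>0$ such that a finite group of homeomorphisms of $\mathbb R^d$ is trivial if its elements move no point of the unit ball by more than $\varepsilon$.
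- *Structure of compact groups* [8, Theorem 9.24]. A compact connected group is a quotient, by a totally disconnected central subgroup, of the product of a compact connected abelian group and a family of compact connected simple Lie groups. If the group is not abelian, it therefore contains a circle, and so a nontrivial element of finite order.

**Theorem 4.3** (rigidity). *Two continuous flows of symmetries with the same time-one map and the same linearization coincide.*

**Proof.** Let $\mathcal N$ be the group of symmetries that are differentiable at $0$ with derivative $I$. For $S\in\mathcal N$ we have $\lambda_S(r)\to1$ as $r\to0$. By Lemma 4.2,

$$|Sz-z|\le C_1|z|^{1+\gamma}\quad\text{for all }S\in\mathcal N,\ |z|\le\rho.\tag{21}$$

*Step 1: orbits of compact families of leaves are relatively compact.* Let $\Sigma$ be the leaf of $\bar g$. It is invariant under $\Phi$. On it,

$$-q(z)=\langle x,\nabla\bar g(x)\rangle\ge\bar g(x).$$

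So $-q$ has compact sublevel sets on $\Sigma$ and vanishes there only at $0$. By Lemma 2.5(a), it decreases strictly along nonzero orbits. Hence $\Phi^k\to0$ on $\Sigma$, uniformly on compact subsets by Dini's theorem.

Since $S=\Phi^{-k}S\Phi^k$, (21) now shows that $\mathcal NZ$ is bounded for each compact $Z\subset\Sigma$. Given a compact $\mathcal C\subset\mathcal F$, take $Z=\{[f,\bar g]\mid f\in\mathcal C\}$. For $S\in\mathcal N$ and $f\in\mathcal C$, the leaf of $Sf$ meets $\mathcal NZ$. So $\mathcal N\mathcal C$ is relatively compact. The same holds in $\mathcal G$.

*Step 2: $\mathcal N$ is equicontinuous and pointwise bounded.* Let $z_j\to z$ and $S_j\in\mathcal N$. Write $z_j=[f_j,g_j]$. By Lemma 3.2(c) and Step 1, we may pass to a subsequence along which

$$f_j\to f,\quad S_jf_j\to f',\quad S_jf\to f'',\qquad g_j\to g,\quad S_jg_j\to g',\quad S_jg\to g''.$$

Then $z=[f,g]$. For any $h\in\mathcal G$, the functions $S_j^{-1}h$ stay in a compact set. Hence

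$$c(S_jf_j,h)-c(S_jf,h)=c(f_j,S_j^{-1}h)-c(f,S_j^{-1}h)\to0.$$

So $c(f',\cdot)=c(f'',\cdot)$, and (15) gives $f'=f''$. Likewise $g'=g''$. Therefore $S_jz_j$ and $S_jz$ both converge to $[f',g']$, which proves the claim.

*Step 3: the identity component of the closure is abelian.* By the Arzelà–Ascoli theorem, the closure $\overline{\mathcal N}$ under locally uniform convergence is a compact group of homeomorphisms. Its elements satisfy (21).

If $S\in\overline{\mathcal N}$ has finite order, the maps $z\mapsto r^{-1}S^k(rz)$ form a finite group. For $r\le\rho$, they move points of the unit ball by at most $C_1r^\gamma$. Taking $r$ small, we get $S=\mathrm{id}$ from Newman's theorem. By the structure theorem, the identity component $\mathcal N_0$ of $\overline{\mathcal N}$ is abelian.

*Step 4: conclusion.* Let $S_1^t$ and $S_2^t$ be the two flows. Conjugation by $S_1^t$ preserves $\mathcal N$, and hence $\mathcal N_0$. For a character $\chi$ of $\mathcal N_0$, the characters $S\mapsto\chi(S_1^tSS_1^{-t})$ depend continuously on $t$ in the uniform norm. Distinct characters are orthogonal, so this family is constant. Since characters separate points, $S_1^t$ commutes with $\mathcal N_0$.

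The maps $\Psi^s=S_1^{-s}S_2^s$ form a path in $\mathcal N$ through the identity, so they lie in $\mathcal N_0$. Hence the two flows commute, and $\Psi^s$ is a flow with $\Psi^1=\mathrm{id}$. For rational $s$, the map $\Psi^s$ has finite order and so is the identity. By continuity this holds for all $s$. □

## 5 Recovery of the Lagrangian

We state the results for general $\tau$ and $\bar x$, and prove them in the normalization of Section 2.

**Theorem 5.1** (recovery of the running cost). *Let $L$ be given by (4) and satisfy Assumption 2.4, and let $\tau>0$. Let $\tilde L$ be a companion of $L$, that is, an admissible Lagrangian with $\tilde K(\tau,\cdot,\cdot)=K(\tau,\cdot,\cdot)$.*

- (a) *For each $\xi$, exactly one line of $\tilde L$ satisfies $x(0)=\xi$ and $x(t)\to\bar x$ as $t\to\infty$.*
- (b) *There is a unique real matrix $\tilde F$ such that these lines satisfy (5), for each fixed $t$, as $\xi\to\bar x$. It obeys $e^{\tau\tilde F}=e^{\tau F}$, and it equals $F$ when $\tilde L=L$.*
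- (c) *Two companions with the same matrix $\tilde F$ are equal. In particular, $\tilde L=L$ if and only if $\tilde F=F$.*

**Proof.** (a) Put $z=(\xi,-\nabla\bar g(\xi))$. Step 1 above gives $\Phi^kz\to0$, and continuity of $\tilde\varphi$ gives $x_z(t)\to0$. If $x_{z'}$ is another such line, then $\Phi^kz'\to0$ by (11). So $q(\Phi^kz-\Phi^kz')$ vanishes at $k=0$ and tends to $0$. Lemma 2.5(a) forces $z'=z$.

(b) By Theorem 3.4, the flow $\tilde\varphi$ has a linearization $\tilde M$, and $e^{\tilde M}=\Lambda$. As $\tilde M$ commutes with $\Lambda$, it preserves the stable and unstable subspaces. Let $\tilde F$ be its restriction to the stable subspace, written in the coordinate $x$. Then $e^{\tilde F}=e^F$. By (18), $z=(\xi,-P_+\xi)+o(|\xi|)$, which gives (5). Formula (5) determines $\tilde F$ uniquely.

(c) The form $\omega$ pairs the stable and unstable subspaces nondegenerately and is preserved by $e^{t\tilde M}$. So $\tilde F$ determines $\tilde M$. By Theorem 4.3, it then determines the flow $\tilde\varphi$.

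Putting $z'=0$ in (16) gives $a_s(z)=m(z,0)-m(\tilde\varphi^sz,0)$. So the flow determines $a_s(z)$, and by (13) it determines $T^sb_z^-$. It remains to show that, for $z=(x,y)$ and $f=b_z^-$,

$$\tilde H(x,y)=\lim_{s\downarrow0}\frac{f(x)-T^sf(x)}{s}.\tag{22}$$

The function $f$ is $C^1$ and bounded below, and $\nabla f(x)=y$. The numerator in (22) is the supremum of

$$\int_0^s\big[\langle\nabla f(\zeta),\dot\zeta\rangle-\tilde L(\zeta,\dot\zeta)\big]\,dt$$

over arcs with $\zeta(s)=x$. The integrand is at most $\tilde H(\zeta,\nabla f(\zeta))$, with equality when $\dot\zeta\in\partial_y\tilde H(\zeta,\nabla f(\zeta))$. This inclusion has an upper semicontinuous right side with nonempty compact convex values. It therefore has a local solution ending at $x$ [1]. So the lower limit in (22) is at least $\tilde H(x,y)$.

Arcs that do at least as well as this solution have bounded action, since $f$ is bounded below. By Lemma 2.2, they stay uniformly close to $x$ as $s\downarrow0$. So the upper limit is at most $\tilde H(x,y)$. This proves (22), and $\tilde H$ determines $\tilde L$. □

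**Corollary 5.2.** *In the setting of Theorem 5.1, each of the following conditions implies $\tilde L=L$:*

- (a) *$F$ has $n$ distinct real eigenvalues. This is always so when $n=1$.*
- (b) *All eigenvalues of $F$ and of $\tilde F$ satisfy $|\operatorname{Im}\lambda|<\pi/\tau$.*
- (c) *Both $L$ and $\tilde L$ are even in $v$.*
- (d) *The kernels also agree at a time $\tau'$ with $\tau'/\tau$ irrational.*

**Proof.** In each case we show $\tilde F=F$. In (a), $\tilde F$ commutes with $e^{\tau F}$, so it is real and diagonal in an eigenbasis of $F$. In (b), both $\tau F$ and $\tau\tilde F$ are the principal logarithm of $e^{\tau F}$. In (d), formula (5) shows that $\tilde F$ does not depend on the horizon, so $e^{t\tilde F}=e^{tF}$ on a dense subgroup of times.

In (c), $E_\tau$ is symmetric, so $\bar y=0$ by (10), and the normalization preserves evenness. Reversed lines are lines. With $R(x,y)=(x,-y)$, this gives $R\tilde\varphi^sR=\tilde\varphi^{-s}$, and so $R\tilde M=-\tilde MR$. Hence $\omega(R\tilde Mz,z')=\omega(Rz,\tilde Mz')$. On the stable subspace, $\omega(Rz,z')=2\langle P_+x,x'\rangle$ is an inner product. Thus $\tilde F$ is self-adjoint for it and has real eigenvalues. The same holds for $F$, and (b) applies. □

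We close with three examples showing how (3) can fail.

**Example 5.3** (aliasing). Let $J$ be the rotation of $\mathbb R^2$ by a right angle, and let

$$L_\mu(x,v)=\tfrac12|x|^2+\tfrac12|v-\mu Jx|^2.$$

Assumption 2.4 holds, and $F=-I+\mu J$. The substitution $x(t)=e^{\mu tJ}w(t)$ shows that $E_\tau$ depends on $\mu$ only through $e^{\mu\tau J}$. The pair $\mu=\pm\pi/\tau$ shows that the inequality in Corollary 5.2(b) must be strict. The pair $\mu=0$, $\mu=2\pi/\tau$ shows that distinctness cannot be dropped from (a), nor evenness of $\tilde L$ from (c).

**Example 5.4** (escaping trajectories). Let $n=1$ and $L(x,v)=\frac12(v^2+x^2+x^4)$, so that $H(x,y)=\frac12(y^2-x^2-x^4)$. Conditions (R1)–(R3) hold. Given $\tau$, choose $h>0$ with

$$2\int_{-\infty}^\infty\frac{dx}{\sqrt{2h+x^4}}<\tau.$$

Let $\tilde H=H+\psi$, where $\psi$ is smooth with compact support in $\Omega=\{H>h\}$. Take $\psi$ so small in $C^2$ that $\tilde H$ is concave-convex and $|\psi_y|\le|y|/2$. The corresponding $\tilde L$ is fully convex.

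The two Hamiltonian systems agree outside $\Omega$ and near its boundary, and both leave $\Omega$ invariant. Inside $\Omega$, both have $|\dot x|\ge\frac12\sqrt{2h+x^4}$, so no trajectory there lasts for time $\tau$. The systems thus have the same trajectories on $[0,\tau]$.

By Theorem 2.3, $\tilde E_\tau$ and $E_\tau$ have the same subdifferential, and both vanish at the origin. So they are equal. This gives an infinite-dimensional family of companions, all with the same Hamiltonian near the equilibrium. Thus (R4) cannot be dropped.

**Example 5.5** (no optimal steady state). Let $n=1$ and $H(x,y)=\frac12y^2+\psi(y)-x$, where $\psi$ is smooth and $\tau$-periodic with mean zero and $\psi''>-1$. The Lagrangian is fully convex and all trajectories persist. Integration by parts in (2) gives

$$K(\tau,\xi,\eta)=(\eta+\tau)\xi-\int_0^\tau\big[\tfrac12(\eta+t)^2+\psi(\eta+t)\big]\,dt,$$

which does not depend on $\psi$. So the hypotheses under which [5] recovers the initial cost do not by themselves suffice to recover the running cost.
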